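\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{A Direct Proof of Asymptotic Normality\\ Under Constrained Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A biased sample can still bound a population quantity when a few population averages are known. One optimizes the quantity over all reweightings of the sample that reproduce those averages. Cortes-Gomez, Dulce, Patino and Wilder showed that the resulting bound is asymptotically normal even when the quantity is a function of an $M$-estimator, so that the program is nonconvex and has two levels. Their argument rests on a functional central limit theorem, on Hadamard differentiability of the optimal value, and on the functional delta method. We give a proof that uses none of these. Uniqueness of the Lagrange multiplier implies that a small violation of the constraints can be corrected at no first-order cost in the Lagrangian. Making this correction once at the population optimum and once at the sample optimum shows that the estimation error is a sample mean, up to a negligible remainder.
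\end{abstract}

\section{Introduction}

Records collected by hospitals, insurers and public agencies describe the people who used a service, and these people need not resemble the population that a decision will affect. Suppose, for instance, that a health department fits a risk model to patient records and wants to report one coefficient. It does not know each resident's chance of appearing in the records, but it does know the census totals. Cortes-Gomez et al.\ \cite{cdpw} propose to report the smallest and largest coefficient over all sampling weights that agree with those totals.

Confidence intervals for this procedure come from Proposition 3 of \cite{cdpw}, which says that each estimated endpoint is asymptotically normal. The proof given there views the objective and constraints as a random element of a function space and obtains a weak limit from Donsker theory. It then passes this limit through the optimization by means of Shapiro's differentiability theorem and delta method \cite[Theorems 3.6 and 2.1]{shapiro}. Most of the work lies inside these cited results. Our goal is to reach the same conclusion by comparing the two programs directly. The contributions are as follows:

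\begin{itemize}
\item We prove a deterministic correction result that yields both the upper and the lower estimate of the optimal value. It also shows that the sample program is eventually feasible.

\item We deduce asymptotic normality, with an explicit variance, with or without sample splitting. No second-order condition is imposed on the outer program. The proof involves no limiting process, covering numbers, sample Hessian or sample multipliers. Beyond calculus and convex separation, it takes for granted only the uniform law of large numbers, the ordinary central limit theorem and Brouwer's fixed point theorem.

\item We spell out the regularity conditions on which the original statement is silent, and show by example that they cannot simply be omitted.
\end{itemize}

\paragraph{Additional related work.} The closest result is Shapiro's \cite{shapiro}; see also \cite[Chapter 5]{sdr}. Its function-space approach was applied to selection bias in \cite{tudball} and is still the one used in recent work \cite{javeed}. Lew et al.\ \cite{lew} point out that sampled equality constraints can be infeasible, and prove consistency after relaxing them. Our ingredients have classical sources. Moving the solution of each program into the feasible set of the other is a standard device of sensitivity analysis \cite{gauvin,bonnans}. Kyparisis \cite{kyparisis} characterized unique multipliers by a condition on feasible directions, and our separation step is a variant of that duality. Solving for equality constraints with Brouwer's theorem follows Halkin \cite{halkin}. Proposition~\ref{prop:noise} is a known type of inequality, and its proof is Maurer's contraction argument \cite{maurer}, which extends one of Meir and Zhang \cite{meir}. The consistency and linearization of the inner estimator follow textbook lines \cite[Chapter 5]{vdv}. What we add is the formulation of Proposition~\ref{prop:repair} and the short route from it to the theorem.

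\section{Problem formulation}

We observe iid copies $X_1,\dots,X_N$ of $X\sim\QQ$. For a function $g$ with values in $\R^k$, we know its mean $c=\E_\PP[g]$ under the target distribution $\PP$. All other expectations involving $X$ are under $\QQ$. Candidate density ratios $\theta_\alpha$ are indexed by $\alpha$ in a compact set $S\subseteq\R^d$. The model is fitted with a loss $m(x,\beta)$, where $\beta$ ranges over a convex Borel set $B\subseteq\R^p$, and the quantity of interest is $h(\beta)$. These functions are defined on open neighborhoods of $S$ and $B$. Subtracting a function of $x$, we may assume that $m(\cdot,\beta_0)=0$ for some $\beta_0\in B$. Put
\begin{align*}
M(\alpha,\beta)&=\E[\theta_\alpha(X)m(X,\beta)], & G(\alpha)&=\E[\theta_\alpha(X)g(X)]-c,\\
s(\alpha,\beta)&=\E[\theta_\alpha(X)\nabla_\beta m(X,\beta)], & A&=\{\alpha\in S:\theta_\alpha(X)\geq0\text{ a.s.}\}.
\end{align*}
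Let $\beta(\alpha)$ minimize $M(\alpha,\cdot)$ over $B$, and let $f(\alpha)=h(\beta(\alpha))$. Replacing $\QQ$ by the empirical distribution defines $\hat M_N$, $\hat G_N$, $\hat s_N$, $\hat A_N$, $\hat\beta_N$ and $\hat f_N$. The \textbf{population program} and the \textbf{sample program} have values
\[
\nu=\min\{f(\alpha):\alpha\in A,\ G(\alpha)=0\},\qquad
\hat\nu_N=\inf\{\hat f_N(\alpha):\alpha\in\hat A_N,\ \hat G_N(\alpha)=0\}.
\]
Ties in $\hat\beta_N$ may be broken in any way that leaves $\hat\nu_N$ measurable. The upper endpoint is obtained by changing the sign of $h$.

As in \cite{cdpw}, the population program has a unique solution $\alpha^*$. Write $\beta^*=\beta(\alpha^*)$, $z=(\alpha,\beta)$ and $z^*=(\alpha^*,\beta^*)$. Norms without a subscript are Euclidean.

\textit{Assumption 1 (smoothness).} The weight $\theta_\alpha(x)$ is differentiable in $\alpha$, with $\|\nabla_\alpha\theta_\alpha(x)\|\leq\kappa_\theta(x)$. The loss is twice differentiable in $\beta$, with $\|\nabla_\beta m(x,\beta)\|\leq\kappa_m(x)$. The function $h$ is differentiable. Near $\beta^*$, $\alpha^*$ and $z^*$ respectively, $h$, $G$ and $s$ are $C^1$.

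\textit{Assumption 2 (inner problem).} For $\alpha\in A$, the minimizer $\beta(\alpha)$ is unique and interior to $B$. The Hessian $H=D_\beta s(z^*)$ is positive definite. Either $m(x,\cdot)$ is locally convex throughout $B$, and hence convex, or $B$ is compact.

\textit{Assumption 3 (constraint qualification).} Near $\alpha^*$, the set $A$ is given by finitely many $C^1$ inequalities $b_i(\alpha)\geq0$ with $b_i(\alpha^*)=0$. There may be none. The Mangasarian--Fromovitz condition (MFCQ) holds: $DG(\alpha^*)$ has rank $k$, and some $v$ in its kernel has $\nabla b_i(\alpha^*)^Tv>0$ for all $i$. There is exactly one \emph{multiplier} $\lambda^*$, that is, one $\lambda\in\R^k$ for which $\nabla f(\alpha^*)+DG(\alpha^*)^T\lambda$ is a nonnegative combination of the $\nabla b_i(\alpha^*)$.

Here $f$ is extended to a $C^1$ function near $\alpha^*$ by solving $s(\alpha,\beta)=0$ for $\beta$; see Step 1 of Appendix~\ref{app:main}.

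\textit{Assumption 4 (sampling).} There is a bound $\bar\theta(x)$ for $\kappa_\theta(x)$ and all $|\theta_\alpha(x)|$, and a bound $\kappa_H(x)$ for $\|\nabla^2_\beta m(x,\beta)\|$ on a neighborhood of $\beta^*$, such that
\begin{equation}\label{eq:moments}
\E\big[\bar\theta^{\,2}\,(\|g\|+\kappa_m+\kappa_H)^2\big]<\infty .
\end{equation}
For some $\delta_0>0$, the sampled sign constraints satisfy
\begin{equation}\label{eq:sign}
\eta_N:=\sup\{\dist(\alpha,A):\alpha\in\hat A_N,\ \|\alpha-\alpha^*\|\leq\delta_0\}=o_P(N^{-1/2}).
\end{equation}

\paragraph{Relation to the original hypotheses.} Assumptions 1--3 are a precise form of the conditions in the statement and proof of \cite[Proposition 3]{cdpw}. Continuity of the derivatives is implicit there in the use of MFCQ and of the implicit function theorem. Uniqueness of $\lambda^*$ is taken there as a consequence of MFCQ, which it is when no inequality is active.

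Assumption 4 covers two points that \cite{cdpw} does not address: it states no moment condition, and its proof leaves out the sign constraints. Condition \eqref{eq:moments} holds whenever the envelopes are bounded. Condition \eqref{eq:sign} holds if the weights are nonnegative for all $\alpha$ near $\alpha^*$, or if they depend on $x$ through finitely many strata. In particular, both conditions are automatic for discrete data such as those in the experiments of \cite{cdpw}. Appendix~\ref{app:examples} shows that the theorem fails without a unique multiplier, without continuous derivatives, or without \eqref{eq:sign}. It also shows that, for convex losses, $\kappa_H$ can be traded for a slightly higher moment of $\bar\theta\kappa_m$.

\section{Methods}

The argument has one probabilistic ingredient and one deterministic ingredient. We state them in turn and then combine them.

\subsection{Sampling error}

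The sample optimum may approach $\alpha^*$ very slowly, since the objective may be very flat. We therefore need to know that the sampling error is nearly constant on small balls.

\begin{proposition}\label{prop:noise}
Let $\varphi(X,z)$ be real and integrable for $z$ in the ball $\|z-z^*\|\leq\delta$ of $\R^n$, and let $\varphi(x,\cdot)$ be $\kappa(x)$-Lipschitz on this ball. Put $\Delta(z)=\frac1N\sum_i\varphi(X_i,z)-\E\varphi(X,z)$. Then
\[
\E\sup_{\|z-z^*\|\leq\delta}|\Delta(z)-\Delta(z^*)|\leq 6\delta\sqrt{n\,\E[\kappa^2]/N}.
\]
\end{proposition}

\subsection{Restoring feasibility}

Let $L=f+\lambda^{*T}G$ be the population Lagrangian. The next result says that an error of size $r$ in the constraints can be removed by a step of size $O(r)$, while $L$ increases by an arbitrarily small multiple of $r$.

\begin{proposition}\label{prop:repair}
Let $f$ and $G$ be $C^1$ near $\alpha^*$, and let Assumption 3 hold. For every $\varepsilon>0$ there are $C,\delta>0$ with the following property. Suppose that $a\in A$, $\|a-\alpha^*\|\leq\delta$ and $0\leq r\leq\delta$. Let $F$ be a continuous $\R^k$-valued map on the ball $\|\alpha-a\|\leq Cr$ that satisfies
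\[
\|F(\alpha)-(G(\alpha)-G(a))\|_1\leq r
\]
throughout the ball. Then the ball contains a point $\alpha\in A$ with $F(\alpha)=0$ and $L(\alpha)\leq L(a)+\varepsilon r$.
\end{proposition}

\subsection{Bounds for $M$-estimators}

Let $\Sigma^*=H^{-1}\Var[\theta_{\alpha^*}(X)\nabla_\beta m(X,\beta^*)]H^{-1}$ be the asymptotic covariance of the $M$-estimator at $\alpha^*$, and put $w=H^{-1}\nabla h(\beta^*)$.

\begin{proposition}[{cf.\ \cite[Proposition 3]{cdpw}}]\label{prop:main}
Under Assumptions 1--4,
\begin{equation}\label{eq:main}
\hat\nu_N-\nu=T_N+o_P(N^{-1/2}),\qquad T_N:=\lambda^{*T}\hat G_N(\alpha^*)-w^T\hat s_N(z^*).
\end{equation}
Hence $\sqrt N(\hat\nu_N-\nu)\to\mathcal N(0,\sigma^2)$ in distribution, where
\[
\sigma^2=\Var\Big[\theta_{\alpha^*}(X)\big(\lambda^{*T}g(X)-w^T\nabla_\beta m(X,\beta^*)\big)\Big].
\]
Under sample splitting, where $\hat G_N$ is computed from an independent sample of size $N$, the same conclusions hold with
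\[
\sigma^2=\nabla h(\beta^*)^T\Sigma^*\nabla h(\beta^*)+\Var\Big[\sum_{j=1}^k\lambda_j^*\theta_{\alpha^*}(X)g_j(X)\Big].
\]
\end{proposition}

The idea is as follows. By Proposition~\ref{prop:noise}, the sample objective at any sample-feasible point near $\alpha^*$ is $L+T_N$, up to a negligible error. Correcting $\alpha^*$ so that it meets the sample constraints barely raises $L$ above $\nu$, so $\hat\nu_N$ is at most about $\nu+T_N$. Correcting the sample optimum so that it meets the population constraints also barely raises $L$, and ends at a point where $L\geq\nu$. So $\hat\nu_N$ is at least about $\nu+T_N$. Complete proofs are in Appendix~\ref{app:proofs}.

\appendix

\section{Proofs}\label{app:proofs}

Besides the central limit theorem, we use two classical results.
\begin{itemize}
\item \emph{Brouwer's theorem.} A continuous map from a nonempty compact convex subset of $\R^k$ to itself has a fixed point.
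\item \emph{The uniform law of large numbers} \cite{jennrich}. Let $\varphi(x,z)$ be measurable in $x$ and continuous in $z$ on a compact subset of $\R^n$, with $\E\sup_z|\varphi(X,z)|<\infty$. Then, almost surely, its sample means converge uniformly to the continuous function $\E\varphi(X,z)$.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:noise}}

We may assume that $z^*=0$ and $\varphi(x,0)=0$. Take an independent copy $(X_i')$ of the sample. The function $D_i(z)=\varphi(X_i,z)-\varphi(X_i',z)$ is Lipschitz with constant $\ell_i=\kappa(X_i)+\kappa(X_i')$. Let $\xi_i$ be independent fair signs. By Jensen's inequality and the symmetry of $D_i$,
\[
N\,\E\sup_z\Delta(z)\leq\E\sup_z\sum_i\xi_iD_i(z).
\]
Let $V_i$ be independent $\mathcal N(0,\frac\pi2I_n)$ vectors, so that $\E|V_i^Tv|=\|v\|$ for all $v$. Condition on both samples. For every bounded function $u$ on the ball,
\begin{align*}
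2\,\E\sup_z\,[u(z)+\xi_iD_i(z)]
&=\sup_{z,z'}\,[u(z)+u(z')+D_i(z)-D_i(z')]\\
&\leq\E\sup_{z,z'}\,[u(z)+u(z')+\ell_i|V_i^T(z-z')|]\\
&=2\,\E\sup_z\,[u(z)+\ell_iV_i^Tz].
\end{align*}
For the last equality, drop the absolute value by exchanging $z$ and $z'$, and use the symmetry of $V_i$. We can thus replace the terms $\xi_iD_i(z)$ by $\ell_iV_i^Tz$ one at a time, conditioning on the other terms and calling their sum $u$. This gives
\[
N\,\E\sup_z\Delta(z)\leq\delta\,\E\Big\|\sum_i\ell_iV_i\Big\|\leq\delta\sqrt{2\pi nN\,\E[\kappa^2]}.
\]
The same bound holds for $-\Delta$. Both suprema are nonnegative, so their sum bounds $\sup|\Delta|$. Finally, $2\sqrt{2\pi}<6$. \qed

\subsection{Proof of Proposition \ref{prop:repair}}

\textit{Step 1. Directions of small cost.} In this step all derivatives are taken at $\alpha^*$. The convex cone $K=\{v:\nabla b_i^Tv>0\text{ for all }i\}$ is nonempty by MFCQ, so it is dense in the cone given by the weak inequalities. By Farkas' lemma, $\lambda$ is a multiplier exactly when $\nabla f^Tv+\lambda^TDG\,v\geq0$ on $K$. In particular, $\nabla L^Tv\geq0$ on $K$.

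We claim that for every $e\in\R^k$, the point $(e,0)$ lies in the closure of the convex cone
\[
\{(DG\,v,\ \nabla L^Tv+t):v\in K,\ t\geq0\}.
\]
If not, some linear functional $(y,\tau)$ is nonnegative on this cone and has $y^Te<0$. Letting $t\to\infty$ shows that $\tau\geq0$. Taking $t=0$ and adding $\nabla L^Tv\geq0$ gives
\[
(1+\tau)\nabla L^Tv+y^TDG\,v\geq0\qquad(v\in K).
\]
Then $\lambda^*+y/(1+\tau)$ is a second multiplier, a contradiction.

\textit{Step 2. A fixed point.} Let $e$ range over the $2k$ signed coordinate vectors. By the claim and continuity, there are $v_e\in K$ and a ball $U$ about $\alpha^*$, in which the $b_i$ describe $A$, such that
\[
\nabla b_i(\alpha)^Tv_e\geq0,\qquad\|DG(\alpha)v_e-e\|_1\leq\tfrac12,\qquad\nabla L(\alpha)^Tv_e\leq\tfrac\varepsilon2\qquad(\alpha\in U).
\]
For $u\in\R^k$, put $u_e=\max(e^Tu,0)$ and $\alpha(u)=a+\sum_eu_ev_e$. Note that $\sum_eu_ee=u$ and $\sum_eu_e=\|u\|_1$. Choose $C>0$ with $C\geq2\|v_e\|$ for all $e$, and choose $\delta$ so that $(1+C)\delta$ is less than the radius of $U$.

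If $\|u\|_1\leq2r$, the segment from $a$ to $\alpha(u)$ has length at most $Cr$ and lies in $U$. Integrating the three inequalities along it gives
\[
\alpha(u)\in A,\qquad\|G(\alpha(u))-G(a)-u\|_1\leq r,\qquad L(\alpha(u))\leq L(a)+\varepsilon r.
\]
By the middle inequality and the hypothesis on $F$, the continuous map $u\mapsto u-F(\alpha(u))$ sends $\{\|u\|_1\leq2r\}$ to itself. At a fixed point, $F(\alpha(u))=0$. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\textit{Step 1. Consistency.} Apply the uniform law on compact sets to $\theta_\alpha m$, to $\theta_\alpha g$, and to $\min(1,\max(-\theta_\alpha,0))$. The mean and the sample mean of the last function have zero sets $A$ and $\hat A_N$ in $S$. Also, $A\subseteq\hat A_N$ for all $N$ almost surely, as one checks on a countable dense subset of $A$. Fix a sample path on which these statements hold. We claim that, along any subsequence,
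\begin{equation}\label{eq:cons}
\hat A_N\ni\alpha_N\to\alpha\quad\Longrightarrow\quad\alpha\in A,\quad\hat G_N(\alpha_N)\to G(\alpha),\quad\hat\beta_N(\alpha_N)\to\beta(\alpha).
\end{equation}
The first two conclusions follow from uniform convergence. For the third, take any compact subset of $B$ that omits $\beta(\alpha)$. On it, $\hat M_N(\alpha_N,\cdot)$ eventually exceeds its own value at $\beta(\alpha)$. If $B$ is compact, apply this to the complement of a small open ball about $\beta(\alpha)$. If $m$ is convex, so is $\hat M_N(\alpha_N,\cdot)$, and we apply it to the boundary of that ball. In both cases minimizers exist for large $N$, and all of them lie in the ball. This proves \eqref{eq:cons}. Since $S$ is compact, it also follows that $\hat f_N$ is defined and bounded on $\hat A_N$ for large $N$.

The same argument with $M$ in place of $\hat M_N$ shows that $\beta(\cdot)$ is continuous on $A$. By dominated convergence $s=\nabla_\beta M$, so $s(\alpha,\beta(\alpha))=0$. The implicit function theorem therefore extends $\beta(\cdot)$ to a $C^1$ solution of this equation near $\alpha^*$. This is the extension that defines $f$ and $L$ there.

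\textit{Step 2. A scale for the errors.} Let $\Delta_N=(\hat G_N-G,\ \hat s_N-s)$, viewed as a function of $z$, and put
\[
\omega_N(\delta)=\sup_{\|z-z^*\|\leq\delta}\|\Delta_N(z)-\Delta_N(z^*)\|_1 .
\]
Near $z^*$, each coordinate of $\theta_\alpha g$ and of $\theta_\alpha\nabla_\beta m$ is Lipschitz in $z$ with constant $\bar\theta(\|g\|+\kappa_m+\kappa_H)$. After shrinking $\delta_0$, Proposition~\ref{prop:noise} gives $\E\,\omega_N(\delta)=O(\delta N^{-1/2})$ uniformly for $\delta\leq\delta_0$. Since $\sum_jj2^{-j}<\infty$, Markov's inequality yields
\begin{equation}\label{eq:rho}
\rho_N:=N^{-1/2}+\eta_N+\|\Delta_N(z^*)\|_1+\sum_{j\geq1}j\,\omega_N(2^{-j}\delta_0)=O_P(N^{-1/2}).
\end{equation}
By construction, for every $j\geq1$ and $\|z-z^*\|\leq2^{-j}\delta_0$,
\begin{equation}\label{eq:equi}
\|\Delta_N(z)\|_1\leq\rho_N,\qquad\|\Delta_N(z)-\Delta_N(z^*)\|_1\leq\rho_N/j.
\end{equation}
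Steps 3--5 are deterministic. They take place on a sample path as in Step 1 for which every $\rho_N$ is finite.

\textit{Step 3. The objective at sample-feasible points.} Suppose that $\alpha_N\in\hat A_N$, $\hat G_N(\alpha_N)=0$ and $\alpha_N\to\alpha^*$. Put $\hat\beta=\hat\beta_N(\alpha_N)$. By \eqref{eq:cons}, $\hat\beta$ tends to the interior point $\beta^*$, so eventually $\hat s_N(\alpha_N,\hat\beta)=0$. Since $G(\alpha^*)=0$ and $s(z^*)=0$, applying \eqref{eq:equi} at $(\alpha_N,\hat\beta)$ gives
\[
G(\alpha_N)=-\hat G_N(\alpha^*)+o(\rho_N),\qquad s(\alpha_N,\hat\beta)=-\hat s_N(z^*)+o(\rho_N).
\]
Because $s$ is $C^1$ and vanishes at $(\alpha_N,\beta(\alpha_N))$, we also have $s(\alpha_N,\hat\beta)=(H+o(1))(\hat\beta-\beta(\alpha_N))$. As $\|\hat s_N(z^*)\|\leq\rho_N$, it follows that
\[
\hat\beta-\beta(\alpha_N)=-H^{-1}\hat s_N(z^*)+o(\rho_N).
\]
Applying $h$ gives $\hat f_N(\alpha_N)=f(\alpha_N)-w^T\hat s_N(z^*)+o(\rho_N)$. Substituting $f=L-\lambda^{*T}G$, we obtain
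\begin{equation}\label{eq:expand}
\hat f_N(\alpha_N)=L(\alpha_N)+T_N+o(\rho_N).
\end{equation}

\textit{Step 4. Upper estimate.} Fix $\varepsilon>0$. Let $r_N$ be the supremum of $\|\hat G_N-G\|_1$ over $\|\alpha-\alpha^*\|\leq\delta_0/2$. Then $r_N\to0$ by Step 1, and $r_N\leq\rho_N$ by \eqref{eq:equi}. For large $N$, apply Proposition~\ref{prop:repair} with $a=\alpha^*$, $F=\hat G_N$ and $r=r_N$. It gives sample-feasible points $\alpha_N\to\alpha^*$ with $L(\alpha_N)\leq\nu+\varepsilon\rho_N$. By \eqref{eq:expand},
\[
\hat\nu_N\leq\hat f_N(\alpha_N)\leq\nu+T_N+\varepsilon\rho_N+o(\rho_N).
\]
Moreover, $\hat f_N(\alpha_N)\to\nu$ by \eqref{eq:cons}, so $\limsup\hat\nu_N\leq\nu$.

\textit{Step 5. Lower estimate.} Choose sample-feasible points $\hat\alpha_N$ with $\hat f_N(\hat\alpha_N)\leq\hat\nu_N+1/N$. By \eqref{eq:cons} and Step 4, each limit point is population-feasible and has objective at most $\nu$. Hence $\hat\alpha_N\to\alpha^*$.

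Let $a_N$ be a point of $A$ nearest to $\hat\alpha_N$. Then $a_N\to\alpha^*$, and eventually $\|a_N-\hat\alpha_N\|\leq\eta_N$. Let $\Lambda$ be a Lipschitz constant near $\alpha^*$ for $L$ and for $G$, the latter measured in $\|\cdot\|_1$. Since $\hat G_N(\hat\alpha_N)=0$, \eqref{eq:equi} gives
\[
r_N':=\|G(a_N)\|_1\leq\rho_N+\Lambda\eta_N\leq(1+\Lambda)\rho_N,
\]
and $r_N'\to0$ by continuity. Apply Proposition~\ref{prop:repair} with $a=a_N$, $F=G$ and $r=r_N'$. It gives a population-feasible point, at which $L=f\geq\nu$. Therefore
\[
\nu\leq L(a_N)+\varepsilon r_N'\leq L(\hat\alpha_N)+\Lambda\eta_N+\varepsilon(1+\Lambda)\rho_N .
\]
By \eqref{eq:expand} at $\hat\alpha_N$, and since $1/N=o(\rho_N)$,
\[
\hat\nu_N\geq\nu+T_N-\Lambda\eta_N-\varepsilon(1+\Lambda)\rho_N-o(\rho_N).
\]

\textit{Step 6. Conclusion.} Since $\varepsilon$ was arbitrary, the positive part of $(|\hat\nu_N-\nu-T_N|-\Lambda\eta_N)/\rho_N$ tends to zero almost surely. Together with \eqref{eq:sign} and \eqref{eq:rho}, this proves \eqref{eq:main}. Now $T_N$ is a mean of $N$ centered iid variables with the first variance stated, so the central limit theorem applies. Nothing above required $\hat G_N$ and $\hat s_N$ to come from the same sample. Under sample splitting the two terms of $T_N$ are independent, and adding their variances gives the second formula. \qed

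\section{The role of the assumptions}\label{app:examples}

Nothing in this appendix is used in the proofs above.

\subsection{Examples}

In each example, $m(x,\beta)=\frac12\|\beta-x\|^2$ and $B$ is a large box, so that $\hat\beta_N$ is a weighted mean. All data and gradients are bounded, $\alpha^*$ is unique, and MFCQ holds. We write $Y,Z$ for independent fair signs and use bars for sample means.

\textbf{Example 1: Several multipliers.} Take $X=(Y,Z)$, $S=[0,\frac14]^2$, $g=Z$, $c=0$ and $h(\beta)=\beta_1$. Let $\theta_\alpha=1+tY+uZ$, where $t=\alpha_1+\alpha_2$ and $u=\alpha_1-\alpha_2$. Then $f=t$, $G=u$ and $\alpha^*=0$, and every $\lambda\in[-1,1]$ is a multiplier. Near $0$, the sample constraints are $t\geq|u|$ and $u=-\bar Z-t\,\overline{YZ}$. It follows that $\hat\nu_N=\bar Y+|\bar Z|+O_P(1/N)$. The limit law of $\sqrt N(\hat\nu_N-\nu)$ has positive mean.

\textbf{Example 2: A discontinuous derivative.} Take $X=(Y,Z)$, $S=[-\frac12,\frac12]$, $\theta_\alpha=1+\alpha Y$, no moment constraints, and
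\[
h(\beta)=\beta_1^4+\frac{\beta_1^2\beta_2}{\sqrt{\beta_1^4+\beta_2^2}},\qquad h(0)=0 .
\]
This $h$ is differentiable with bounded gradient on $B$, and $f(\alpha)=\alpha^4$. Uniformly in $\alpha$,
\[
\hat\beta_N(\alpha)=\big(\alpha+O_P(N^{-1/2}),\ \bar Z+\alpha\,O_P(N^{-1/2})\big).
\]
The inequality $h\geq\beta_1^4+\min(\beta_2,0)$ gives $\hat\nu_N\geq\min(\bar Z,0)-O_P(N^{-2/3})$. The choices $\alpha=-\bar Y$ and $\alpha=N^{-1/6}$ give objective values $0$ and $\bar Z+o_P(N^{-1/2})$. So $\sqrt N(\hat\nu_N-\nu)$ converges in distribution to the minimum of $0$ and a standard normal variable.

\textbf{Example 3: Slowly learned sign constraints.} Let $X$ have density $\frac32(1-|x|)^2$ on $[-1,1]$. Take $S=[-2,2]$, $\theta_\alpha=1+\alpha X$, $h(\beta)=\beta$ and no moment constraints. Then $A=[-1,1]$, $f(\alpha)=\alpha/10$, and $\hat f_N(\alpha)=\alpha/10+O_P(N^{-1/2})$ uniformly. For large $N$, the set $\hat A_N$ contains $-1/\max_iX_i$. Since $1-\max_iX_i$ is of exact order $N^{-1/3}$ in probability, $\sqrt N(\hat\nu_N-\nu)\to-\infty$ in probability.

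\subsection{Convex losses without a Hessian envelope}

If $m$ is convex, \eqref{eq:moments} may be replaced by
\[
\E[\bar\theta^{\,2}\|g\|^2]<\infty\qquad\text{and}\qquad\E[(\bar\theta\kappa_m)^q]<\infty\quad\text{for some }q>2 .
\]
The envelope $\kappa_H$ was used only to bound the score coordinates of $\omega_N$ in Step 2. For this variant we bound them with a classical entropy inequality instead.

Suppose first that $\theta_\alpha\geq0$ for all $\alpha$ near $\alpha^*$. Consider a small cube of half-side $\delta$ centered at a point $(\alpha,\beta)$ near $z^*$. The function
\[
D(x,v)=m(x,v)-m(x,\beta)-\nabla_\beta m(x,\beta)^T(v-\beta)
\]
is convex and nonnegative in $v$. On $\|v-\beta\|_\infty\leq\delta$, its partial derivatives are therefore bounded in absolute value by $\delta^{-1}\sum_{v'}D(x,v')$, where $v'$ ranges over $\beta+\{\pm2\delta\}^p$. Since $s=\nabla_\beta M$ is $C^1$, we have $\E[\theta_\alpha(X)D(X,v')]=O(\delta^2)$.

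Thus the oscillation over the cube of each coordinate of $\theta_\alpha\nabla_\beta m$ has $L^1$ norm $O(\delta)$. This oscillation is at most $2\bar\theta\kappa_m$, so by H\"older's inequality its $L^2$ norm is $O(\delta^\tau)$, where $\tau=(q-2)/(2q-2)$. The $L^2$ bracketing numbers $N_{[\,]}(t)$ of these coordinates are hence bounded by a polynomial in $1/t$.

By \cite[Corollary 19.35]{vdv}, for a class with envelope $\Phi$, the expected supremum of the absolute centered sample means is at most a constant times $N^{-1/2}\int_0^{\|\Phi\|_{L^2}}\sqrt{1+\log N_{[\,]}(t)}\,dt$. Applied to the increments from $z^*$, this gives
\[
\E\,\omega_N(\delta)=O\big(\delta^\tau\sqrt{\log(1/\delta)}\,N^{-1/2}\big),
\]
which suffices for \eqref{eq:rho}.

If the weights can be negative near $\alpha^*$, restrict the score coordinates of $\omega_N$ to $\alpha\in A$ and center the cubes at such $\alpha$. By the strong law for $\kappa_\theta\kappa_m$, moving $\alpha_N$ to a nearest point of $A$ eventually changes $\hat s_N-s$ by at most a fixed multiple of $\eta_N$. This adds an $O(\eta_N)$ term to \eqref{eq:expand}, which Step 6 absorbs by \eqref{eq:sign}.

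\end{document}
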